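# Unbiased Multi-directional Shrinkage: Optimal Subgroup Identification in Polynomial Time for Well-Conditioned Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In individualized regression with covariate-specific subgroups, each individual has one of exponentially many coefficient vectors. We show that this combinatorial problem can be solved in polynomial time with asymptotically no statistical loss, for every design with bounded condition number. We assume Gaussian errors with known covariance, a bounded number of subgroups per covariate with comparable gaps and sizes, and a signal-to-noise ratio $\tau$ above a constant. The number of individuals must exceed the number of covariates by a factor polynomial in $\tau$ and in logarithms of the dimensions. The method combines an exactly unbiased multi-directional shrinkage with small local searches. It classifies each coefficient with the optimal error exponent, uniformly in the dimension. For independent memberships, its error probability is within a factor $1+O(1/\tau)$ of the Bayes error. Its probability of returning the oracle estimator falls at most $O(1/\tau)$ below the success probability of exhaustive search with known subgroup effects. In contrast, the global minimizer of the multi-directional separation penalty can misclassify a coefficient with probability tending to one, and its constrained version is NP-hard to compute on data drawn from the model.

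## 1 Introduction

A treatment or a biomarker may matter for some people and not for others, and the people concerned may change from one predictor to the next. Tang, Xue and Qu (2021) formalized this as covariate-specific subgrouping. Each of $p$ predictors divides the $N$ individuals into a few subgroups, one of which has no effect. The effect sizes are shared, so they can be learned from the population. The memberships must be learned from each individual's own $m$ measurements.

Penalized and clustering methods for latent subgroups have been widely studied (Bonhomme and Manresa, 2015; Su, Shi and Phillips, 2016; Ma and Huang, 2017). For the covariate-specific model, Tang, Xue and Qu introduced the multi-directional separation penalty (MDSP). They proved that some local minimizer equals the oracle estimator when $p$ is fixed and $\log N$ is negligible compared with the information per individual. Their algorithm is shown to reach a stationary point, and they leave diverging $p$ for future work. Two questions remain. How accurately can an individual's subgroups be identified? Can that accuracy be reached without examining $2^p$ or more configurations?

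The second question is difficult even when the effect sizes are known. It is then the multiuser detection problem, where the optimal error is governed by minimum distances (Verdú, 1986) and likelihood maximization is NP-hard (Verdú, 1989). Rounding least squares is fast, but it generally loses a constant factor in the error exponent (Lupas and Verdú, 1989). Computable oracle estimators for nonconvex penalties also require a margin of signal strength (Fan, Xue and Zou, 2014). The sharp guarantees that we know of rely on special structure, such as a random design or a sparse Gram matrix.

In this paper we reach the statistical limit in polynomial time for arbitrary well-conditioned designs. The obstacle is that a predictor may be weakly correlated with a great many others. The small biases of ordinary shrinkage then add up and can overwhelm its signal. Subgrouping offers a remedy that sparsity alone does not: when a coefficient has finitely many possible values, shrinkage toward those values can be made exactly unbiased. The weak interactions then cancel, and the strong ones can be handled locally.

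Our results assume Gaussian errors with known covariance and conditions (A1)–(A4) of Section 3.1. These require $m\ge p$, balanced and comparably separated subgroups, and enough individuals to learn the effect sizes. The signal-to-noise ratio $\tau$ must exceed a constant, but it need not grow with $N$ or $p$. There are three contributions.

1. Every coefficient is classified with the optimal error exponent for its own design. For independent memberships, the Bayes error is attained up to a factor $1+O(1/\tau)$.
2. The strong oracle property is attained whenever exhaustive search identifies the subgroups. The success probability is matched even inside the critical window. We locate that window for every design in the class, which replaces the condition $\log N=o(\tau)$ by a sharp one.
3. Global minimization of the MDSP objective does not give the first guarantee, even with known effect sizes and an asymptotically orthogonal design. Its constrained version is NP-hard at every sufficiently large fixed $\tau$.

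Section 2 presents the model and the method, Section 3 the theory, and Section 4 the computation. Section 5 discusses limitations. All proofs are in Appendix A.

## 2 Model Framework and Methodology

### 2.1 Heterogeneous regression model

We observe independent responses
$$
y_i=X_i\beta_i+Z_i\alpha+\varepsilon_i,\qquad \varepsilon_i\sim N(0,\Sigma_i),\qquad i=1,\dots,N .
$$
The designs $X_i\in\mathbb R^{m\times p}$ and $Z_i\in\mathbb R^{m\times q}$ are fixed, and each $\Sigma_i$ is known and positive definite.

The coefficient $\beta_{ik}$ belongs to an unknown set $\Gamma_k$ of $B_k$ *levels*, one of which is zero. Its rank in $\Gamma_k$ is the subgroup label $g_{ik}$. Write $\Gamma=\prod_k\Gamma_k$. The oracle estimator is the generalized least squares (GLS) fit given all labels, with the null levels set to zero.

Let $G_i=X_i^T\Sigma_i^{-1}X_i$. When $\alpha$ is known, the individual-wise estimator is
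$$
t_i=G_i^{-1}X_i^T\Sigma_i^{-1}(y_i-Z_i\alpha)=\beta_i+\xi_i,\qquad \xi_i\sim N(0,G_i^{-1}).
$$
Put $v_{ik}=(G_i^{-1})_{kk}$ and $\|h\|_i^2=h^TG_ih$. We scale the coefficients so that distinct levels differ by at least one. The parameter $\tau$ is a lower bound on the eigenvalues of the $G_i$ in this scale. For gaps of order $\Delta$ and independent errors of variance $\sigma^2$, it is typically of order $m\Delta^2/\sigma^2$.

### 2.2 Unbiased multi-directional shrinkage

Let $\chi(s)=\min\{1,(2-4|s|)_+\}$. This function equals one for $|s|\le1/4$ and zero for $|s|\ge1/2$. With $\mathsf Z$ standard normal, form the $B_k\times B_k$ matrix
$$
P_{ab}=E\,\chi(a-b+\sqrt{v_{ik}}\,\mathsf Z),\qquad a,b\in\Gamma_k .
$$
Solve $\sum_bP_{ab}c_b=a$ for all $a\in\Gamma_k$, and define
$$
\psi_{ik}(s)=\sum_{b\in\Gamma_k}c_b\,\chi(s-b). \tag{1}
$$
For large $\tau$, this map sends a neighborhood of each level almost exactly to that level. By construction it also satisfies
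$$
E\,\psi_{ik}(t_{ik})=\beta_{ik}\qquad\text{whatever the subgroup of individual } i.
$$
The restriction to finitely many levels is essential. By completeness of the normal family, the only map that is unbiased over an interval of coefficient values is the identity.

The estimator is built in three stages.

*Pooling.* Let $\hat\alpha$ be the joint GLS estimator with all $\beta_i$ unrestricted, and let $\hat t_i$ be $t_i$ with $\hat\alpha$ in place of $\alpha$. Using the Hermite polynomials $\mathrm{He}_r(s;v)=E(s+\sqrt{-v}\,\mathsf Z)^r$, compute
$$
\hat M_{kr}=\frac1N\sum_{i=1}^N\mathrm{He}_r(\hat t_{ik};v_{ik}),\qquad r=1,\dots,2B_k-1 . \tag{2}
$$
Let $\hat\Gamma_k$ and $\hat\pi_k$ be the atoms and weights of the $B_k$-point distribution with these moments (Lindsay, 1989).

*Shrinkage.* Construct (1) from $\hat\Gamma_k$ and apply it to $\hat t_{ik}$. Call the result $\hat u_{ik}$. If either stage is undefined, return arbitrary labels.

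*Local search.* For individual $i$, join predictors $k\ne l$ when $|(G_i)_{kl}|>1/\tau$. To classify $\beta_{ij}$, let $T=T_{ij}$ be the ball of radius $L$ around $j$ in this graph. Here $L$ is a constant specified in Section A.3. Maximize
$$
-\tfrac12\big\|(x,\hat u_{i,T^c})-\hat t_i\big\|_i^2+\sum_{k\in T}\log\hat\pi_k(x_k) \tag{3}
$$
over those $x\in\prod_{k\in T}\hat\Gamma_k$ that differ in at most $L$ places from the nearest-level rounding of $\hat t_{i,T}$. The estimated label $\hat g_{ij}$ is the rank of $x_j$.

Finally, refit the model by GLS with these labels. For each predictor, the subgroup whose estimated level is closest to zero is treated as null.

### 2.3 Comparison with existing methods

Several ingredients have precedents. Subtracting preliminary decisions about other coordinates is the multistage detection of Varanasi and Aazhang (1991). Inverting a misclassification matrix to remove bias goes back at least to Warner (1965). Our lower bounds refine the side-information and minimum-distance arguments of Forney (1972) and Verdú (1986).

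The closest statistical work is graphlet screening (Jin, Zhang and Zhang, 2014) and its extension by Ke, Jin and Fan (2014). We take from it the idea of searching small connected sets in a thresholded Gram matrix. Those papers obtain optimal Hamming rates for rare and weak signals when the Gram matrix is sparse or can be made sparse by filtering. Here a constant fraction of the coefficients is nonzero, and a row of $G_i/\tau$ may have $\ell_1$ norm of order $\sqrt p$. The entries removed by thresholding therefore cannot be bounded in absolute value.

For designs with independent entries, sharp results include Tse and Verdú (2000), Jeon et al. (2015), Ndaoud and Tsybakov (2020), and Gao and Zhang (2022). We claim no novelty for thresholds in that setting. Our contribution is a guarantee for each fixed design that uses only its extreme eigenvalues and is uniform in $p$.

## 3 Theory

### 3.1 Regularity conditions and notation

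We write $|h|$ for the Euclidean norm and $|h|_0$ for the number of nonzero entries. Let $\ell=\tau+\log(Np)$. Fix constants $\kappa,D\ge1$, $B\ge2$ and $\pi_0>0$.

**(A1)** Each $\Gamma_k$ contains zero and has $2\le B_k\le B$ elements. Distinct elements differ by at least $1$ and at most $D$.

**(A2)** $\tau I\preceq G_i\preceq\kappa\tau I$ for every $i$.

**(A3)** There are probability vectors $\pi_k$ on $\Gamma_k$, with entries at least $\pi_0$, such that the fraction of individuals with $\beta_{ik}=a$ is within $1/\tau$ of $\pi_k(a)$ for all $k$ and $a$.

**(A4)** $N\ge(p+q)\ell^{2B+4}$. If $q\ge1$, the matrix
$$
H=\sum_iZ_i^T\big(\Sigma_i^{-1}-\Sigma_i^{-1}X_iG_i^{-1}X_i^T\Sigma_i^{-1}\big)Z_i
$$
is invertible, and $Z_i^T\Sigma_i^{-1}Z_i\preceq\kappa H/N$ for every $i$.

The method is given $\tau$, the numbers $B_k$ and the four constants. Apart from (A3), the memberships are arbitrary and may depend on the designs. Throughout, $c$, $C$ and $\tau_0$ are positive constants depending only on $(\kappa,D,B,\pi_0)$.

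Two benchmarks will be used. The first is the distance to the nearest configuration that changes a given label:
$$
d_{ik}=\min\{\|x-\beta_i\|_i:\ x\in\Gamma,\ x_k\ne\beta_{ik}\}.
$$
Conditions (A1) and (A2) give $\tau\le d_{ik}^2\le\kappa D^2\tau$.

The second is the *ideal exhaustive search*. It knows $\alpha$, $\Gamma$ and the $\pi_k$, and for each individual it maximizes
$$
\Lambda_i(x)=-\tfrac12\|x-t_i\|_i^2+\sum_{k=1}^p\log\pi_k(x_k),\qquad x\in\Gamma .
$$

### 3.2 Individual-wise subgroup identification

The first lemma shows that unbiased shrinkage removes the combined effect of arbitrarily many weak interactions.

**Lemma 1.** *Assume (A1), (A2) and $\tau\ge\tau_0$. Let $e_k=\psi_{ik}(t_{ik})-\beta_{ik}$ and $c_0=1/\{64\kappa(D+1)\}$. For every fixed $a\in\mathbb R^p$ with $\max_k|a_k|\le1/\tau$ and $|a|\le\kappa\tau$,*
$$
P(|a^Te|>s/\tau)\le4e^{-c_0s\tau},\qquad s>0 .
$$

Let $\mathcal H_{ij}$ be the set of vectors $h$ supported in $T_{ij}$ with $\beta_i+h\in\Gamma$, $h_j\ne0$ and $|h|_0\le L$. The next lemma says that, outside a negligible event, the method errs only when one of these alternatives fits essentially as well as the truth.

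**Lemma 2.** *Assume (A1)–(A4) and $\tau\ge\tau_0$, and put $K=2\kappa D^2$. For each $(i,j)$ we have $|\mathcal H_{ij}|\le\tau^C$. Outside an event of probability at most $2e^{-K\tau}$,*
$$
\hat g_{ij}\ne g_{ij}\quad\Longrightarrow\quad
\max_{h\in\mathcal H_{ij}}\{\Lambda_i(\beta_i+h)-\Lambda_i(\beta_i)\}\ge-C/\tau .
$$

**Theorem 1 (Optimal error exponent).** *Under (A1)–(A4) with $\tau\ge\tau_0$, every individual $i$ and predictor $k$ satisfy*
$$
P(\hat g_{ik}\ne g_{ik})\le\tau^C\exp(-d_{ik}^2/8).
$$
*Any classifier, even one that knows $\alpha$ and $\Gamma$, has error probability at least $\Phi(-d_{ik}/2)$ either at the given parameter or at the parameter obtained by replacing $\beta_i$ with a minimizer in the definition of $d_{ik}$.*

For random memberships, the leading constant is also optimal.

**Theorem 2 (Bayes optimality).** *Assume (A1), (A2), (A4) and $\tau\ge\tau_0$. Suppose the $\beta_{ik}$ are independent of one another and of the errors, with $P(\beta_{ik}=a)=\pi_k(a)\ge\pi_0$. Let $R^*_{ik}$ be the smallest probability of misclassifying $g_{ik}$ among all rules that know $\alpha$, $\Gamma$ and the $\pi_k$. Then, for every $i$ and $k$,*
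$$
P(\hat g_{ik}\ne g_{ik})\le(1+C/\tau)\,R^*_{ik}.
$$

The guarantee is multiplicative, although $R^*_{ik}$ is exponentially small in $\tau$. Summing over $i$ and $k$ gives the same ratio for the expected number of misclassified coefficients.

### 3.3 Uniform identification and the strong oracle property

Let $\hat\rho$ be the probability that all $Np$ estimated labels are correct and the refitted estimator equals the oracle estimator. Let $\rho$ be the probability that the ideal exhaustive search recovers every $\beta_i$. Define
$$
\mathcal S=\sum_{i=1}^N\sum_{k=1}^p\exp(-d_{ik}^2/8).
$$

**Theorem 3 (Strong oracle property).** *Under (A1)–(A4) with $\tau\ge\tau_0$,*
$$
\hat\rho\ge\rho-C/\tau,\qquad
\hat\rho\ge1-\tau^C\mathcal S,\qquad
\rho\le\exp(-\tau^{-C}\mathcal S).
$$
*In the setting of Theorem 2, no procedure identifies all labels with probability more than $C/\tau$ above that of the proposed method.*

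The first inequality compares the two procedures at the same signal strength. It remains informative when $\rho$ is bounded away from zero and one. The other two, together with $d_{ik}^2\ge\tau$, give the threshold.

**Corollary 1 (Sharp divergence rate).** *Assume (A1)–(A4), let $\tau\to\infty$, and fix $\epsilon\in(0,1)$. If $\sum_{i,k}e^{-(1-\epsilon)d_{ik}^2/8}\le1$, then $\hat\rho\to1$. If $\sum_{i,k}e^{-(1+\epsilon)d_{ik}^2/8}\ge1$, then $\rho\to0$.*

When all $d_{ik}$ are asymptotically equal to some $d$, the threshold is $d^2=8\log(Np)$. In this range, (A4) asks only that $N$ exceed $p+q$ by a polylogarithmic factor.

**Remark 1 (A semi-new individual).** Condition (A4) and the empirical fractions in (A3) are used only for pooling. Suppose instead that $\alpha$, $\Gamma$ and weights $\pi_k\ge\pi_0$ are supplied. Then Theorems 1–3 hold under (A1), (A2) and $\tau\ge\tau_0$ for every $p$ and every $N\ge1$. With $N=1$, this gives a polynomial-time multiuser detector whose error is within a factor $1+C/\tau$ of the minimum, uniformly in the number of users.

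## 4 Computation

### 4.1 Algorithm

**Algorithm 1.**

1. Compute $\hat\alpha$ and, for every $i$, the quantities $G_i$, $G_i^{-1}$ and $\hat t_i$.
2. Compute the moments (2). Solve a Hankel system for the monic polynomial whose roots are $\hat\Gamma_k$, then a Vandermonde system for $\hat\pi_k$.
3. For every $i$, compute $\hat u_i$, the vector $G_i(\hat t_i-\hat u_i)$ and the thresholded graph.
4. For every $(i,j)$, maximize (3) by enumeration.
5. Refit by GLS with the estimated labels.

We count real arithmetic operations. Evaluations of $\Phi$ and of elementary functions, and finding the roots of a polynomial of degree at most $B$, are counted as single operations.

**Proposition 1.** *Under (A1), (A2) and $\tau\ge\tau_0$, Steps 2–4 take $O(Np^2+Np\min(p,\tau)^C)$ operations. Algorithm 1 therefore runs in time polynomial in $(N,m,p,q)$.*

When $\tau$ is polylogarithmic in $p$, Steps 2–4 cost no more, in order, than reading the matrices $G_i$.

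### 4.2 Global minimization of the penalized objective

One might hope to obtain Theorem 1 by minimizing the MDSP objective globally. To examine this, take one individual with $q=0$, $\Sigma=I$, true coefficient $\beta=0$ and known levels $\{0,1\}$. The objective is
$$
\tfrac12|y-Xb|^2+\lambda\tau\sum_k\min(|b_k|,|b_k-1|). \tag{4}
$$
The value $\lambda=\infty$ means least squares over $\{0,1\}^p$.

**Theorem 4.** *In this setting the following statements hold.*

*(a) Fix $\tau>0$ and $\lambda\in(0,\infty]$. There are designs with $p\to\infty$ and $\|X^TX/\tau-I\|_{\rm op}\to0$ for which a specified coordinate of every global minimizer of (4) is at least $1$, with probability tending to one.*

*(b) Fix $\tau$ above a sufficiently large absolute constant, and let $\lambda=\infty$. Suppose a randomized polynomial-time algorithm finds a global minimizer of (4) for every design with $\tau I/2\preceq X^TX\preceq8\tau I$, with probability at least $1/2$ over the errors and its own randomness. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

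In part (a), simple rounding of least squares errs with probability only $\Phi(-\sqrt\tau/2)+o(1)$. The global minimizer fails because the shrinkage biases of the other coordinates accumulate. This is the effect that (1) removes.

## 5 Discussion

Covariate-specific subgrouping allows effect sizes to be pooled, and it also permits shrinkage without bias. For well-conditioned designs, the second property reduces an exponential search to local searches with asymptotically no statistical loss.

The results have several limits. They use Gaussian errors with known covariance, whereas Tang, Xue and Qu allow non-Gaussian errors and a misspecified working correlation. Condition (A2) excludes $m<p$ and strong common factors among the predictors. Gupte, Vafa and Vaikuntanathan (2024) give lattice-based evidence that related ill-conditioned regression problems are hard.

The constants $L$, $C$ and $\tau_0$ from our proofs are large, and we have not studied numerical performance. Finally, Theorem 2 leaves a relative error of order $1/\tau$. Whether polynomial time suffices for arbitrary relative accuracy at a fixed large $\tau$ is not settled here.

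## Appendix A: Proofs

We use the following published results.

**(F1) Gaussian Hölder inequality** (Chen, Dafnis and Paouris, 2015, Theorem 1). Let $(\zeta_k)$ be a Gaussian vector whose covariance $V$ satisfies $V\preceq\kappa\,\mathrm{diag}(V)$. For nonnegative measurable $f_k$,
$$
E\prod_kf_k(\zeta_k)\le\prod_k\{Ef_k(\zeta_k)^\kappa\}^{1/\kappa}.
$$
The hypothesis holds whenever $V$ has condition number at most $\kappa$.

**(F2) Nazarov's inequality** (see Chernozhukov, Chetverikov and Kato, 2017). The maximum of $n$ jointly Gaussian variables with unit variances and arbitrary means lies in a given interval of length $\delta$ with probability at most $\delta(\sqrt{2\log n}+2)$.

**(F3) Hypercontractivity** (Janson, 1997, Chapter 5). A polynomial $F$ of degree $r$ in Gaussian variables satisfies $\|F\|_{L^s}\le(s-1)^{r/2}\|F\|_{L^2}$ for $s\ge2$.

**(F4)** For some $\epsilon_0>0$, it is NP-hard to approximate the maximum cut of a 3-regular graph within a factor $1-\epsilon_0$ (Alimonti and Kann, 2000).

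In Sections A.1–A.6, $\tau$ is sufficiently large in terms of $(\kappa,D,B,\pi_0)$.

### A.1 Proof of Lemma 1

The functions $\chi(\cdot-b)$, $b\in\Gamma_k$, sum to at most one. Also $P(|\xi_{ik}|>1/4)\le2e^{-\tau/32}$. Hence every row of $P-I$ has absolute sum at most $4e^{-\tau/32}$. It follows that $P$ is invertible and $|c_b-b|\le Ce^{-\tau/32}$. Consequently
$$
Ee_k=0,\qquad |e_k|\le D+1,\qquad |e_k|\le Ce^{-\tau/32}\ \text{ if }|\xi_{ik}|\le\tfrac14 . \tag{5}
$$
In particular, $Ee_k^2\le Ce^{-\tau/32}$.

Put $U_k=\pm\kappa c_0\tau^2a_ke_k$, with a common sign. Then $|U_k|\le\tau/64$. The inequality $e^u\le1+u+u^2e^{|u|}$ and $EU_k=0$ give
$$
Ee^{U_k}\le\exp(C\tau^4a_k^2e^{-\tau/64}).
$$
Applying (F1) to $\xi_i$ yields
$$
E\exp(\pm c_0\tau^2a^Te)\le\exp(C\tau^6e^{-\tau/64})\le2 .
$$
Markov's inequality completes the proof. ∎

### A.2 Accuracy of the pooling stage

Write $\hat a$ for the estimated level with the same rank as $a\in\Gamma_k$.

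**Lemma A.1.** *Under (A1)–(A4), with probability at least $1-e^{-K\ell}$, the first two stages are well defined and*
$$
\max_i|\hat t_i-t_i|\le\tau^{-2},\qquad
\sum_k\sum_{a\in\Gamma_k}(\hat a-a)^2\le\tau^{-4},\qquad
\max_{k,a}|\hat\pi_k(\hat a)-\pi_k(a)|\le2/\tau . \tag{6}
$$
*On this event, $|\hat u_i-u_i|\le C\tau^{-2}$ for every $i$, where $u_{ik}=\psi_{ik}(t_{ik})$.*

*Proof.* Each of the three probabilistic bounds below fails with probability at most $e^{-(K+1)\ell}$ when its constant is large enough.

First, $\hat\alpha-\alpha\sim N(0,H^{-1})$. Since GLS is a projection, (A4) and a chi-squared tail bound give
$$
\tau\max_i|\hat t_i-t_i|^2\le\frac\kappa N(\hat\alpha-\alpha)^TH(\hat\alpha-\alpha)\le\frac{C(q+\ell)}N\le C\ell^{-2B-3}.
$$
Second, Gaussian tails give $\max_{i,k}|t_{ik}|\le C\sqrt\ell$.

Third, let $M_{kr}=N^{-1}\sum_i\beta_{ik}^r$, and let $\tilde M_{kr}$ be (2) computed from the $t_{ik}$. The difference $\tilde M_{kr}-M_{kr}$ is a centered Gaussian polynomial of degree at most $2B-1$, with variance at most $C/N$. Apply (F3) with $s=C\ell$, then Markov's inequality and a union bound. This gives
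$$
\max_{k,r}|\tilde M_{kr}-M_{kr}|\le C\ell^{B-1/2}N^{-1/2}\le Cp^{-1/2}\ell^{-5/2}.
$$

Between $t_{ik}$ and $\hat t_{ik}$, the derivatives of the Hermite polynomials are bounded by $C\ell^{B-1}$. Thus
$$
\sum_{k,r}(\hat M_{kr}-\tilde M_{kr})^2\le C\ell^{2B-2}\max_i|\hat t_i-t_i|^2\le C\ell^{-5}.
$$
Together, these bounds give $\sum_{k,r}(\hat M_{kr}-M_{kr})^2\le C\ell^{-5}$.

The $B_k$-point distributions that satisfy (A1) and have weights at least $\pi_0/2$ form a compact family. For each of them, the Hankel and Vandermonde matrices are invertible and the polynomial in Step 2 has simple real roots. The map from moments to atoms and weights is therefore defined and uniformly Lipschitz near the moment vectors of this family. Since $\ell\ge\tau$, this and (A3) give (6).

Finally, $\chi$ is Lipschitz and $P$ is close to $I$. Hence
$$
|\hat u_{ik}-u_{ik}|\le C\Big(|\hat t_{ik}-t_{ik}|+\max_{a\in\Gamma_k}|\hat a-a|\Big).
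$$
Squaring and summing over $k$ proves the last assertion. ∎

### A.3 Proofs of Lemma 2 and Proposition 1

Fix $(i,j)$ and drop the index $i$. Define, in order,
$$
r=\lceil128\kappa^2(K+1)\rceil,\qquad C_1=\sqrt{2\kappa(K+1)},
$$
$$
C_2=C_1\sqrt{2r}+\kappa\{2r(D+1)+1\},\qquad L_1=\lceil32C_2^2\rceil,\qquad L=L_1+2r .
$$

**Size of the neighborhoods.** Every row of $G$ has Euclidean norm at most $\kappa\tau$. The graph therefore has maximum degree at most $\kappa^2\tau^4$. The ball $T^+$ of radius $L+1$ around $j$ has at most $\min(p,\tau^{5(L+1)})$ elements. This gives $|\mathcal H_{ij}|\le\tau^C$.

Up to an additive constant, (3) depends only on $G_{TT}$, $\hat u_T$, the weights in $T$ and the $T$-coordinates of $G(\hat t-\hat u)$. There are $O(|T|^L)$ candidates, and each is evaluated in $O(|T|^2)$ operations. Steps 2 and 3 take $O(Np^2)$ operations. This proves Proposition 1.

**A good event.** Let $w=G\xi\sim N(0,G)$. For $k\in T$, split the contribution from outside $T$ into its weak and strong parts:
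$$
f_k=\sum_{l\notin T,\ |G_{kl}|\le1/\tau}G_{kl}e_l,\qquad
n_k=\sum_{l\notin T,\ |G_{kl}|>1/\tau}G_{kl}e_l .
$$
Let $\mathcal B=\{k\in T^+:|\xi_k|>1/4\text{ or }|w_k|>\tau/8\}$. Consider the event
$$
|\mathcal B|\le2r,\qquad \max_{k\in T}|w_k|\le C_1\tau,\qquad \max_{k\in T}|f_k|\le\frac{K+1}{c_0\tau}. \tag{7}
$$

If the first condition fails, then $r$ coordinates of $\xi$ or $r$ coordinates of $w$ exceed their thresholds. By (F1) and a union bound, this has probability at most $2(2|T^+|)^re^{-r\tau/(128\kappa^2)}$. Gaussian tails and Lemma 1 bound the failure probabilities of the other two conditions by $2|T|e^{-(K+1)\tau}$ and $4|T|e^{-(K+1)\tau}$.

Since $|T^+|$ is polynomial in $\tau$, (7) fails with probability at most $e^{-K\tau}$. Assume from now on that (7) and the conclusions of Lemma A.1 hold.

**Expansion of the objective.** Consider any assignment of labels on $T$. Let $h$ be its difference from the true assignment, evaluated at the true levels. Let $\hat h$ be the same difference evaluated at the estimated levels. Extend both by zero outside $T$. They have the same support, $|\hat h-h|\le2\tau^{-2}$, and each nonzero entry of $\hat h$ has modulus at least $3/4$.

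The value of (3), minus its value at the true labels, is
$$
\hat h^TW-\tfrac12\hat h^TG\hat h+\sum_{k:h_k\ne0}\hat\omega_k . \tag{8}
$$
Here $\hat\omega_k$ is the logarithm of the ratio of the two estimated weights, so $|\hat\omega_k|\le C$. By Lemma A.1, the vector $W$, which does not depend on the assignment, satisfies
$$
W_k=w_k-f_k-n_k+(G\delta)_k,\qquad k\in T,
$$
for some $\delta$ with $|\delta|\le C\tau^{-2}$. Therefore $|W_k-w_k+n_k|\le C/\tau$.

**Every maximizer is sparse.** Only indices $l\in T^+$ contribute to $n$. By (5) and (7),
$$
|n|\le\kappa\tau\sum_{l\in T^+}|e_l|\le\kappa\tau\{2r(D+1)+1\}.
$$
Put $W''=w_{\mathcal B\cap T}-n$ and $W'=W-W''$. Then $|W''|\le C_2\tau$ and $\max_k|W'_k|\le\tau/8+C/\tau$.

We have $\sum_k|\hat h_k|\le\frac43|\hat h|^2$ and $|h|_0\le2|\hat h|^2$. Hence (8) is at most
$$
C_2\tau|\hat h|+(\tau/6+C)|\hat h|^2-\frac\tau2|\hat h|^2\le C_2\tau|\hat h|-\frac\tau4|\hat h|^2 .
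$$
At a maximizer over *all* assignments on $T$, (8) is nonnegative. Such a maximizer has $|\hat h|\le4C_2$, and so $|h|_0\le L_1$.

Rounding gives the correct label on $T\setminus\mathcal B$. Every unrestricted maximizer is thus within $L$ changes of the rounded assignment. It follows that the assignment chosen by the algorithm is itself an unrestricted maximizer.

**Isolating the error at $j$.** Suppose the chosen assignment has $h_j\ne0$. Let $A$ be the connected component of $j$ in the support of $h$, and let $A'$ be the rest of the support. Since $|A|\le L_1$, all neighbors of $A$ lie in $T$. Thus $n_k=0$ for $k\in A$.

Restoring the true labels on $A$ cannot increase (8). Therefore
$$
0\le\hat h_A^TW-\tfrac12\hat h_A^TG\hat h_A-\hat h_A^TG\hat h_{A'}+\sum_{k\in A}\hat\omega_k .
$$
No edge joins $A$ to $A'$, so the cross term has modulus at most $L_1^2(D+1)^2/\tau$. Now replace $W$ by $w$, $\hat h_A$ by $h_A$, and the estimated weights by the $\pi_k$. By (6) and (7), each replacement changes the right side by at most $C/\tau$. We obtain
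$$
-C/\tau\le h_A^Tw-\tfrac12\|h_A\|^2+\sum_{k\in A}\log\frac{\pi_k(\beta_k+h_k)}{\pi_k(\beta_k)}
=\Lambda(\beta+h_A)-\Lambda(\beta).
$$
Since $h_A\in\mathcal H_{ij}$, Lemma 2 follows. ∎

### A.4 Proof of Theorem 1

Let $x,x+h\in\Gamma$ with $1\le|h|_0\le L$, so that $\tau\le\|h\|^2\le C\tau$. Write $P_x$ for probability when $\beta_i=x$. Under $P_x$, the difference $\Lambda(x+h)-\Lambda(x)$ is normal with mean $-\|h\|^2/2+O(1)$ and variance $\|h\|^2$.

Let $Q(x,h)$ be the probability that this difference is nonnegative. Normal tail bounds give
$$
c\tau^{-1/2}e^{-\|h\|^2/8}\le Q(x,h)\le Ce^{-\|h\|^2/8}. \tag{9}
$$
The inequality $(\log\Phi)'(-s)\le s+1$ for $s\ge0$ also gives
$$
P_x\{\Lambda(x+h)-\Lambda(x)\ge-C/\tau\}\le(1+C'/\tau)\,Q(x,h). \tag{10}
$$

Every $h\in\mathcal H_{ik}$ has $\|h\|\ge d_{ik}$, and $K\tau\ge d_{ik}^2/8$. Lemma 2, (9), (10) and a union bound prove the upper bound.

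For the lower bound, the two parameters define Gaussian distributions at Mahalanobis distance $d_{ik}$. The average error of any test between them is at least $\Phi(-d_{ik}/2)$. ∎

### A.5 Proof of Theorem 2

Fix $(i,j)$ and write $\Gamma_T=\prod_{k\in T}\Gamma_k$. Let $\pi$ be the product law on $\Gamma_T$. For $h$ supported in $T$, the probability $Q(x,h)$ depends on $x$ only through $x_T$. We therefore regard $x$ as an element of $\Gamma_T$.

Let $d_*$ be the smallest distance between two points of $\Gamma_T$ with different $j$th coordinates. Then $d_*^2\le\kappa D^2\tau$. Call $(x,h)$ *close* if
$$
x,\ x+h\in\Gamma_T,\qquad h_j\ne0,\qquad \|h\|^2\le d_*^2+\tau/2 .
$$
A close pair has $|h|_0\le\kappa D^2+1\le L$. Define
$$
U=\sum_{(x,h)\text{ close}}\pi(x)Q(x,h).
$$
Take a pair $(x^*,h)$ attaining $d_*$. Then $(x,h)$ is close for every $x$ that agrees with $x^*$ on the support of $h$. These $x$ have total probability at least $\pi_0^L$. By (9),
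$$
U\ge c\tau^{-1/2}e^{-d_*^2/8}. \tag{11}
$$

**Upper bound.** By Hoeffding's inequality and (A4), condition (A3) fails with probability at most $2pBe^{-2N/\tau^2}\le e^{-K\ell}$. Apply Lemma 2 conditionally on the memberships, and separate the close alternatives from the others. By (9)–(11),
$$
P(\hat g_{ij}\ne g_{ij})\le(1+C/\tau)U+\tau^Ce^{-d_*^2/8-\tau/16}+3e^{-K\tau}\le(1+C'/\tau)U .
$$

**Lower bound.** Reveal the coefficients outside $T$, which can only reduce the Bayes error. The other individuals carry no information about $\beta_i$. Let $\phi_x$ be the density of $t_i$ when $\beta_{i,T}=x$.

For an unordered close pair $\{x,x+h\}$, let $\mathcal R$ be the set of data for which both points have larger $\Lambda$ than every other point of $\Gamma_T$. These sets are disjoint for different pairs. Any decision about coordinate $j$ is wrong for at least one member of the pair. Hence
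$$
\begin{aligned}
R^*_{ij}&\ge\sum_{\{x,x+h\}}\int_{\mathcal R}\min\{\pi(x)\phi_x,\ \pi(x+h)\phi_{x+h}\}\\
&\ge\sum_{(x,h)\text{ close}}\pi(x)\Big\{Q(x,h)-\sum_{z}Q(x,h,z)\Big\}.
\end{aligned} \tag{12}
$$
The inner sum runs over $z\notin\{0,h\}$ with $x+z\in\Gamma_T$. The term $Q(x,h,z)$ is the $P_x$-probability that both $\Lambda(x+h)$ and $\Lambda(x+z)$ are at least $\Lambda(x)$.

The point $x+z$ differs in coordinate $j$ from at least one of $x$ and $x+h$. So one of $\|z\|^2$ and $\|z-h\|^2$ is at least $d_*^2\ge\|h\|^2-\tau/2$, and the other is at least $\tau$. Adding and expanding gives
$$
\|z\|^2-z^TGh\ge\tau/4 .
$$
If $\|z\|\ge2\|h\|$, the left side is also at least $\|z\|^2/2$. Since $\|h\|^2\le C\tau$, there is a constant $c_1\in(0,1)$ such that $\|z\|^2-z^TGh\ge c_1\|z\|^2$ in all cases.

Apply the exponential Markov inequality to the two differences of $\Lambda$, with multipliers $1/2$ and $s=c_1/2$. This gives
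$$
\begin{aligned}
Q(x,h,z)&\le C\pi_0^{-|z|_0}\exp\Big\{-\frac{\|h\|^2}8-\frac s2\big(\|z\|^2-z^TGh\big)+\frac{s^2}2\|z\|^2\Big\}\\
&\le Ce^{-\|h\|^2/8}\big(\pi_0^{-1}e^{-c_1^2\tau/8}\big)^{|z|_0}.
\end{aligned}
$$
At most $(B|T|)^\nu$ vectors $z$ have $|z|_0=\nu$, and $|T|\le\tau^C$. Summing the geometric series and using (9), we find $\sum_zQ(x,h,z)\le Q(x,h)/\tau$. By (12), $R^*_{ij}\ge(1-1/\tau)U$. Combining this with the upper bound proves the theorem. ∎

### A.6 Proof of Theorem 3

If all labels are correct and (6) holds, the null subgroups are correctly designated and the refit equals the oracle estimator. Theorem 1, Lemma A.1 and a union bound therefore give $\hat\rho\ge1-\tau^C\mathcal S$.

**Upper bound on $\rho$.** For each $(i,k)$, choose a difference $h^{ik}=x-\beta_i$ attaining $d_{ik}$. It has at most $\kappa D^2$ nonzero entries.

Its support is connected. Otherwise, let $A$ be the component containing $k$. Then
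$$
\|h^{ik}\|_i^2\ge\|h^{ik}_A\|_i^2+\tau-C/\tau,
$$
which contradicts minimality.

For fixed $i$, each of these supports consequently meets at most $\tau^C$ others. Greedy coloring gives a subfamily whose supports are disjoint within each individual and which carries at least a fraction $\tau^{-C}$ of $\mathcal S$.

For vectors $h$ with disjoint supports and real numbers $a_h$, (A2) gives
$$
\Big\|\sum_ha_hh\Big\|_i^2\le\kappa\sum_ha_h^2\|h\|_i^2 .
$$
So (F1) applies to the variables $h^TG_i\xi_i$ in the subfamily. Exhaustive search succeeds only if none of these alternatives beats the truth. With the product taken over the subfamily, (9) yields
$$
\rho\le\prod\{1-Q(\beta_i,h^{ik})\}^{1/\kappa}\le\exp(-\tau^{-C}\mathcal S).
$$

**Comparison of $\hat\rho$ and $\rho$.** If $\log(Np)>\kappa D^2\tau$, then $\mathcal S\ge e^{7\tau/8}$. The last display gives $\rho\le1/\tau$, and the claim follows.

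Otherwise, the exceptional events of Lemmas 2 and A.1 have total probability at most $3Npe^{-K\tau}\le1/\tau$. Define
$$
V=\max_{i,j}\ \max_{h\in\mathcal H_{ij}}\frac{\Lambda_i(\beta_i+h)-\Lambda_i(\beta_i)}{\|h\|_i}.
$$
This is a maximum of at most $Np\tau^C\le e^{C'\tau}$ Gaussian variables with unit variance. Outside the exceptional events, an error of the proposed method forces $V\ge-C\tau^{-3/2}$. If $V>0$, exhaustive search fails. By (F2),
$$
1-\hat\rho\le\frac1\tau+P(V>0)+P(-C\tau^{-3/2}\le V\le0)\le1-\rho+\frac{C'}\tau .
$$

In the setting of Theorem 2, the ideal exhaustive search returns the posterior mode. It therefore maximizes the probability of identifying all labels. Averaging the last inequality over the memberships, and adding the probability that (A3) fails, gives the final assertion. ∎

### A.7 Proof of Theorem 4

In both parts we take $X=\sqrt\tau A$ and write $y=\sqrt\tau\,\zeta$, where $\zeta\sim N(0,I/\tau)$.

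**Part (a).** Index the coordinates by $0,1,\dots,M$, and let
$$
Ab=\Big(b_0-M^{-3/4}\sum_{l=1}^Mb_l,\ b_1,\dots,b_M\Big).
$$
Then $\|A-I\|_{\rm op}=M^{-1/4}$. Put
$$
\varphi(b,z)=\tfrac12(b-z)^2+\lambda\min(|b|,|b-1|).
$$
Let $\mathrm{st}$ be soft thresholding at $\lambda$, which is identically zero when $\lambda=\infty$. The minimizer of $\varphi(\cdot,z)$ is
$$
\eta(z)=\begin{cases}\mathrm{st}(z),&z<1/2,\\ 1+\mathrm{st}(z-1),&z>1/2.\end{cases}
$$
We have $\eta\ge\mathrm{st}$, with strict inequality on $(1/2,1)$. Since $\mathrm{st}$ is odd, $E\eta(\zeta_1)>0$. By continuity, we can fix $s>0$ with $\mu=E\eta(\zeta_1-s)>0$.

Compare a global minimizer $\hat b$ with $(0,\eta(\zeta_1),\dots,\eta(\zeta_M))$. This gives
$$
\sum_{l=1}^M\{\varphi(\hat b_l,\zeta_l)-\min_b\varphi(b,\zeta_l)\}
\le\tfrac12\Big(\zeta_0+M^{-3/4}\sum_{l=1}^M\eta(\zeta_l)\Big)^2=O_P(M^{1/2}).
$$
The function $b\mapsto\varphi(b,z)+sb$ is minimized at $\eta(z-s)$. Hence
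$$
\varphi(\hat b_l,\zeta_l)+s\hat b_l\ge\min_b\varphi(b,\zeta_l)+s\,\eta(\zeta_l-s).
$$
Summing over $l$ and using the law of large numbers, we get $\sum_{l\ge1}\hat b_l\ge\mu M/2$ with probability tending to one.

Optimality in coordinate $0$ gives $\hat b_0=\eta(\zeta_0+M^{-3/4}\sum_{l\ge1}\hat b_l)$. The argument tends to infinity in probability, so $\hat b_0\ge1$ with probability tending to one.

**Part (b).** Take a 3-regular graph on $n$ vertices. Let $R$ map $z\in\mathbb R^n$ to the list of all $z_u$ and all sums $z_u+z_v$ over edges. Then $I\preceq R^TR\preceq7I$, and for $b\in\{0,1\}^n$,
$$
|R(b-\tfrac12\mathbf 1)|^2=n/4+\#\{\text{edges not cut by }b\}. \tag{13}
$$

Give each vertex $u$ a coefficient $b_u$ and $M=n^4$ auxiliary coefficients $b_{ul}$. Put $\mu=\Phi(-\sqrt\tau/2)$ and
$$
z_u=b_u-\frac1{2M\mu}\sum_{l=1}^Mb_{ul}.
$$
Let $Ab$ consist of $Rz$ followed by all the $b_{ul}$. The map from the auxiliary coefficients to $z$ has norm $O(M^{-1/2})$. For large $n$, the eigenvalues of $A^TA$ therefore lie in $[1/2,8]$.

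The objective is proportional to
$$
|Rz-\zeta_0|^2+\sum_{u,l}(b_{ul}-\zeta_{ul})^2,
$$
where $\zeta_0$ now has $5n/2$ coordinates. Let $\bar b_{ul}=1\{\zeta_{ul}>1/2\}$. By a variance calculation, the vector with entries $(2M\mu)^{-1}\sum_l\bar b_{ul}$ is within $o_P(1)$ of $\frac12\mathbf 1$ in Euclidean norm.

Compare a global minimizer $\hat b$ with the point that has $b_u=0$ and $b_{ul}=\bar b_{ul}$. This gives
$$
\sum_{\hat b_{ul}\ne\bar b_{ul}}|2\zeta_{ul}-1|=O_P(n).
$$
Only $O_P(n^3)$ auxiliary coordinates have $|2\zeta_{ul}-1|\le n^{-2}$. It follows that $\hat b$ and $\bar b$ differ in $O_P(n^3)=o_P(M)$ auxiliary coordinates. So the vector with entries $(2M\mu)^{-1}\sum_l\hat b_{ul}$ is also within $o_P(1)$ of $\frac12\mathbf 1$.

With the auxiliary coordinates held fixed, $(\hat b_u)$ thus minimizes $|R(b-\frac12\mathbf 1)-\zeta'|^2$ for a vector $\zeta'$. With probability tending to one, $|\zeta'|\le2\sqrt{n/\tau}$. Every binary $b$ has $|R(b-\frac12\mathbf 1)|\le\sqrt{7n}/2$. By (13), the cut defined by $(\hat b_u)$ is within $11n/\sqrt\tau$ edges of the maximum.

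A maximum cut has at least $3n/4$ edges, so the approximation ratio is at least $1-15/\sqrt\tau$. The design and the response can be generated in polynomial time, and rounding their entries to $n$ bits affects none of these estimates. Repeating the assumed algorithm and keeping the best cut amplifies its success probability. For $15/\sqrt\tau<\epsilon_0$, (F4) gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
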